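\documentclass[twoside,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\mathrm{md}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\pack}{\mathrm{pack}}
\newcommand{\sop}{\mathrm{sop}}
\newcommand{\lp}{\mathrm{lp}}

\begin{document}

\title{A Threshold of $\ln\ln n$ for Optimizing\\ Degree Bounds for Hitting Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Branch-and-bound solvers for hitting set can prune with lower bounds computed from vertex degrees. Such bounds may grow drastically when some of the edges are ignored. We ask which edges one should ignore. For the max-degree, sum-degree, efficiency, and sum-over-packing bounds, we approximate the best choice within a factor of $\ln\ln n+O(1)$, where $n$ is the number of vertices. We show that a factor of $(1-\gamma)\ln\ln n$ is NP-hard for every $\gamma>0$. Moreover, the worst-case ratio between the LP bound and the best choice is $(1\pm o(1))\ln\ln n$.
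\end{abstract}

\section{Introduction}

Exact solvers for hitting set depend on good lower bounds. ILP solvers obtain them from the LP relaxation. Bl\"asius, Friedrich, Stangl, and Weyand~\cite{BFSW} outperform such a solver on many instances with five much cheaper bounds. One of them packs disjoint edges and the other four count vertex degrees. They also determine which of the five dominate which.

The four degree bounds have a peculiar property. Deleting edges never increases the optimum, but it can increase the bound. For an example, let $k\ge 6$ be even and take the two-element subsets of $\{1,\dots,k\}$ as vertices. For each $i$, the pairs containing $i$ form an edge, called a star. Additionally, partition the pairs into $k-1$ perfect matchings and add the complement of each matching as an edge. There are $2k-1$ pairwise intersecting edges and all degrees are $k$. None of the five bounds exceeds $2$, and Weihe's domination rules~\cite{Weihe} do not apply. Yet on the stars alone, even the weakest degree bound is $k/2$, which is the optimum of the whole instance. It is thus natural to ask how much one can gain by choosing a subinstance, and how hard it is to choose well.

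To the best of our knowledge, this optimization problem has not been studied. The closest results concern the max-degree bound, which is the number of edges divided by the maximum degree $\Delta$. Lov\'asz~\cite{Lovasz} analyzes the greedy algorithm in terms of the largest subinstances of each degree, and his proof yields a subinstance within a factor of $1+\ln\Delta$ of the best one. This factor can be of order $\ln n$ or larger. For the covering instances that express graph coloring, the best max-degree bound is, up to rounding, the Hall ratio of the graph. Its gap to the LP is unbounded~\cite{Blumenthal,DOW}, and Steiner~\cite{Steiner} shows that it can be $(\log m)^{1-o(1)}$ on graphs of order $m$. In our terms, this is a gap of at least $(\log\log n)^{1-o(1)}$. These results address neither the stronger degree bounds nor the hardness of choosing a subinstance of an explicitly given hypergraph.

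In this paper, we answer both questions for all four bounds, including the leading constants. The best subinstance can be approximated within $\ln\ln n+O(1)$ in polynomial time, and a factor of $(1-\gamma)\ln\ln n$ is NP-hard. In the worst case, the best subinstance falls short of the LP bound by a factor of $(1\pm o(1))\ln\ln n$. For edges of size at most $r$, the approximation threshold is $(1\pm o(1))\ln\ln r$. Sharp thresholds are known at $\ln n$ for set cover~\cite{Feige,DS} and, up to a constant factor, at $\log^* n$ for asymmetric $k$-center~\cite{Chuzhoy}. We are not aware of another natural problem with threshold $\ln\ln n$. The double logarithm is not caused by the choice of parameter, as $n$ is polynomially related to the size of our hard instances.

Section~\ref{sec:blocks} defines the bounds and shows how their hierarchy changes once edges may be deleted. Two of them become equal and a third is within a factor of two. The algorithm is given in Section~\ref{sec:algo}. In Section~\ref{sec:gaps} we construct instances with the largest possible gaps. They serve as a blueprint for our main result, the hardness proof in Section~\ref{sec:hard}.

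\section{Basic Building Blocks}
\label{sec:blocks}

We first fix the notation, recall the bounds of~\cite{BFSW}, and relate their optimized versions.

\subsection{Problem Definition.}

An \emph{instance} is a non-empty family $\F$ of non-empty subsets, the \emph{edges}, of a set $V$ of $n$ \emph{vertices}. A \emph{hitting set} is a subset of $V$ that intersects all edges. We write $r$ for the largest edge size. A \emph{subinstance} is a non-empty subfamily $\Sub\subseteq\F$. We denote by $\Sub(v)$ the edges of $\Sub$ containing $v$, and set $\deg_\Sub(v)=|\Sub(v)|$ and $\Delta(\Sub)=\max_v\deg_\Sub(v)$. The \emph{ratio} of $\Sub$ is $|\Sub|/\Delta(\Sub)$, and $\rho(\F)$ is the largest ratio of a subinstance.

A hitting set of $\F$ also hits every subinstance. Hence every lower bound $b$ on the size of a hitting set gives rise to the \emph{optimized bound}
\[
b^*(\F)=\max_{\Sub\subseteq\F} b(\Sub).
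\]
Our problem is to find a subinstance whose bound is close to $b^*(\F)$. All bounds are $0$ on the empty family.

\subsection{Lower Bounds.}

The first five of the following bounds are those of~\cite{BFSW}.

\begin{description}
\item[max-degree bound] This is $\md(\Sub)=\lceil|\Sub|/\Delta(\Sub)\rceil$. Thus $\md^*=\lceil\rho\rceil$.

\item[sum-degree bound] The value $\sd(\Sub)$ is the least number of vertices whose degrees add up to at least $|\Sub|$.

\item[efficiency bound] This is $\eff(\Sub)=\big\lceil\sum_{F\in\Sub}1/\max_{v\in F}\deg_\Sub(v)\big\rceil$.

\item[packing bound] A \emph{packing} is a family of pairwise disjoint edges, and $\pack(\Sub)$ is the largest size of a packing. It gains nothing from deleting edges.

\item[sum-over-packing bound] Given a packing $P\subseteq\Sub$, let $X$ consist of one vertex of highest degree from each edge of $P$. Let $k$ be the least size of a set $Y\subseteq V\setminus X$ with $\sum_{v\in X\cup Y}\deg_{\Sub\setminus P}(v)\ge|\Sub\setminus P|$. Then $\sop(\Sub)$ is the maximum of $|P|+k$ over all $P$.

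\item[LP bound] The value $\lp(\Sub)$ is the minimum of $\sum_v x_v$ over all $x\in[0,1]^V$ with $\sum_{v\in F}x_v\ge1$ for all $F\in\Sub$. By duality, it is also the largest total weight of a \emph{fractional packing}, i.e., of weights $y_F\ge0$ with $\sum_{F\in\Sub(v)}y_F\le1$ for all $v$.
\end{description}

\subsection{Relations Between the Optimized Bounds.}

Without deletions, the packing bound is incomparable with the max-degree, sum-degree, and efficiency bounds~\cite{BFSW}. With deletions, the picture is simpler.

\begin{lemma}
\label{lem:relations}
Every instance satisfies
\[
\pack\le\md^*=\sd^*\le\eff^*
\quad\text{and}\quad
\md^*\le\sop^*\le\pack+\md^*\le 2\,\md^*.
\]
\end{lemma}

\begin{proof}
A non-empty packing is a subinstance of maximum degree one, so $\pack\le\md^*$. The inequalities $\md\le\sd$ and $\md\le\eff$ are immediate, and the empty packing shows $\sd\le\sop$.

Next we prove $\sd^*\le\md^*$. Let $\sd(\Sub)=k$ and let $v_1,v_2,\dots$ be the vertices, sorted such that their degrees in $\Sub$ are $d_1\ge d_2\ge\cdots$. By the minimality of $k$, we have $d_k\ge1$ and $\sum_{i<k}d_i<|\Sub|$. For each $i<k$, mark $d_i-d_k$ edges containing $v_i$, and then delete all marked edges. The remaining family has maximum degree at most $d_k$, and its size is at least
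\[
|\Sub|-\sum_{i<k}(d_i-d_k)>(k-1)d_k.
\]
Its max-degree bound is therefore at least $k$.

Finally, consider a packing $P\subseteq\Sub$ with its set $X$. If the vertex set $Z$ attains $\sd(\Sub\setminus P)$, then $Y=Z\setminus X$ is admissible in the definition of the sum-over-packing bound. Thus $P$ yields at most $|P|+\sd(\Sub\setminus P)\le\pack(\F)+\md^*(\F)$.
\end{proof}

\begin{lemma}
\label{lem:lp}
Each of $\md^*$, $\sd^*$, $\eff^*$, and $\sop^*$ is at most $\lceil\lp\rceil$.
\end{lemma}

\begin{proof}
Deleting edges does not increase $\lp$. By Lemma~\ref{lem:relations}, it thus suffices to bound $\eff(\Sub)$ and $\sop(\Sub)$ by $\lceil\lp(\Sub)\rceil$. The summands of the efficiency bound form a fractional packing, which settles the former.

For the latter, let $P$, $X$, and $k$ be as in the definition. If $k=0$, we are done since $|P|\le\lp(\Sub)$. Otherwise, write $d(v)=\deg_{\Sub\setminus P}(v)$ and sort $V\setminus X$ by descending $d(v)$. Let $W$ consist of $X$ and the first $k-1$ vertices in this order, and let $d$ be the degree of the $k$th. By the minimality of $k$, we have $d>0$ and $\sum_{v\in W}d(v)<|\Sub\setminus P|$. We claim that an optimal LP solution $x$ satisfies
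\[
\sum_{v\in V}(d(v)-d)\,x_v\le\sum_{v\in W}(d(v)-d).
\]
Consider an edge $F\in P$ whose vertex $u\in X$ has $d(u)<d$. All $v\in F$ have $d(v)\le d(u)$, so $F\cap W=\{u\}$. As $\sum_{v\in F}x_v\ge1$, the vertices of $F$ contribute at most $d(u)-d$ to the left side. Outside of such edges, vertices in $W$ have $d(v)\ge d$ and $x_v\le1$, and all other vertices have $d(v)\le d$. This proves the claim. Adding up the LP constraints of $\Sub\setminus P$ now gives
\[
|\Sub\setminus P|\le\sum_v d(v)x_v\le d\cdot\lp(\Sub)+\sum_{v\in W}d(v)-d|W|.
\]
Hence $\lp(\Sub)>|W|=|P|+k-1$.
\end{proof}

\section{The Selection Algorithm}
\label{sec:algo}

All four degree bounds of a subinstance are at least its ratio. By Lemma~\ref{lem:lp}, it thus suffices to find a subinstance whose ratio is close to $\lp(\F)$. Algorithm~\ref{alg:select} does so by treating the heavy and the light edges of a fractional packing separately. We write $y(\Sub)=\sum_{F\in\Sub}y_F$ and denote the $j$th harmonic number by $H_j$.

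\begin{algorithm2e}
\DontPrintSemicolon
compute an optimal fractional packing $y$\;
sort the edges by descending $y_F$ and make each non-empty prefix a candidate\;
let $T=\lceil3\ln(2r)\rceil$ and $\R=\{F\in\F: y_F\le1/T\}$\;
\lIf{$y(\R)>0$}{round $\R$ to one more candidate by Lemma~\ref{lem:light}}
\KwRet{the candidate of largest ratio}\;
\caption{Select a Subinstance.}
\label{alg:select}
\end{algorithm2e}

\subsection{Heavy Edges.}

The prefixes account for the heavy edges. The summation below is the one Lov\'asz~\cite{Lovasz} uses for the greedy algorithm.

\begin{lemma}
\label{lem:heavy}
If all prefixes have ratio at most $\beta$, then $y(\F\setminus\R)\le H_{T-1}\,\beta$ and $y(\F)\le H_{\Delta(\F)}\,\beta$.
\end{lemma}

\begin{proof}
Let $\Sub_j=\{F:y_F>1/(j+1)\}$. This is a prefix, and no vertex lies in more than $j$ of its edges. Thus $\Sub_0=\emptyset$ and $|\Sub_j|\le j\beta$. Edges outside $\Sub_{j-1}$ have weight at most $1/j$. For every $\ell\ge1$ we get
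\[
y(\Sub_\ell)\le\sum_{j=1}^{\ell}\frac{|\Sub_j|-|\Sub_{j-1}|}{j}
=\frac{|\Sub_\ell|}{\ell}+\sum_{j=1}^{\ell-1}\frac{|\Sub_j|}{j(j+1)}\le H_\ell\,\beta.
\]
The first claim is the case $\ell=T-1$. For the second, take $\ell=\Delta(\F)$ and replace $\Sub_\ell$ by the prefix $\F$, which has at most $\ell\beta$ edges.
\end{proof}

\subsection{Light Edges.}

Randomized rounding with alterations loses only a constant factor once capacities are logarithmic in $r$; see Bansal et al.~\cite{BKNS}. We give a short deterministic version, using a pessimistic estimator in the sense of Raghavan~\cite{Raghavan}.

\begin{lemma}
\label{lem:light}
If $y(\R)>0$, then a subinstance of ratio at least $y(\R)/4$ can be found in polynomial time.
\end{lemma}

\begin{proof}
For $z\in[0,1]^{\R}$, define
\[
\Phi(z)=\sum_{F\in\R}z_F\Big(1-4^{-T}\sum_{v\in F}\ \prod_{F'\in\R(v)\setminus\{F\}}(1+z_{F'})\Big).
\]
Start with $z_F=Ty_F$. Every product is then at most $e^T$. As $\ln(4/e)>1/3$, we have $r(e/4)^T\le1/2$ and thus $\Phi(z)\ge T\,y(\R)/2$. Since $\Phi$ is affine in each single coordinate, we can set the coordinates to $0$ or $1$ one after another without decreasing it.

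Now keep the edges whose summand is positive. Each summand is at most $1$, so we keep at least $T\,y(\R)/2$ edges. If $F$ is kept and $v\in F$, then the product for $v$ is less than $4^T$. Hence fewer than $2T$ other edges $F'\in\R(v)$ have $z_{F'}=1$, and the kept edges have maximum degree at most $2T$.
\end{proof}

\subsection{Approximation Guarantee.}

\begin{theorem}
\label{thm:algo}
Algorithm~\ref{alg:select} runs in deterministic polynomial time and returns a subinstance $\Sub$ with
\[
\lceil\lp(\F)\rceil\le\min\{\ln\ln(2r)+8,\ \ln\Delta(\F)+2\}\cdot\frac{|\Sub|}{\Delta(\Sub)}.
\]
It approximates each of $\md^*$, $\sd^*$, $\eff^*$, and $\sop^*$ within this factor, which is at most $\ln\ln n+O(1)$.
\end{theorem}

\begin{proof}
Let $\beta\ge1$ be the ratio of $\Sub$. By Lemmas~\ref{lem:heavy} and~\ref{lem:light}, $\lp(\F)=y(\F)$ is at most $(H_{T-1}+4)\beta$ and at most $H_{\Delta(\F)}\beta$. Rounding up adds at most $\beta$. The inequality follows from $H_\ell\le1+\ln\ell$ and $T-1\le3\ln(2r)$. The last sentence follows from Lemma~\ref{lem:lp} and $r\le n$.
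\end{proof}

\section{Worst-Case Instances}
\label{sec:gaps}

The max-degree bound is weak on a disjoint union of parts with different degrees, since a subinstance has only one maximum degree. The efficiency bound adapts to each part, and a packing can collect edges from all of them. We first describe a transformation that removes both advantages.

\subsection{Linking.}

Let $G$ be a graph whose nodes are the edges of $\F$. For a node set $U$, let $N[U]$ consist of $U$ and its neighbors. We call $G$ \emph{$g$-joined} if any two disjoint sets of $g$ nodes have two adjacent nodes, one in each set.

The \emph{linked instance} $\F^G$ has one edge for every edge of $\F$, and we identify the two. It has a vertex $(v,F')$ for every $v\in V$ and $F'\in N[\F(v)]$. This vertex lies in exactly the edges $\F(v)\cup\{F'\}$. If all closed neighborhoods in $G$ have size at most $\kappa$, then the edges of $\F^G$ have size at most $r\kappa(\Delta(\F)+1)$.

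\begin{lemma}
\label{lem:link}
Linking raises the maximum degree of each subinstance by at most one. If $G$ is $g$-joined, then each of $\md^*$, $\sd^*$, $\eff^*$, and $\sop^*$ is at most $\rho(\F)+4g$ on $\F^G$.
\end{lemma}

\begin{proof}
The first claim is clear. For the second, we show $\pack(\F^G)\le2g$ and $\eff^*(\F^G)\le\rho(\F)+2g$. This suffices by Lemma~\ref{lem:relations}.

If $F$ and $F'$ are adjacent in $G$, then they share the vertex $(v,F')$ for any $v\in F$. A packing of $\F^G$ is therefore independent in $G$ and has fewer than $2g$ edges.

Now consider a subinstance $\Sub$. If $|\Sub|<g$, its efficiency bound is less than $g$. Otherwise, let $U_j$ be the edges of $\Sub$ that, before linking, contain a vertex $v$ with $\deg_\Sub(v)\ge j$. Note that $U_1=\Sub$. Let $d$ be the largest index with $|U_d|\ge g$. Before linking, $\Sub\setminus U_{d+1}$ has maximum degree at most $d$, so
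\[
|\Sub|\le d\,\rho(\F)+g-1.
\]
Every $F'\in\Sub\cap N[U_d]$ contains a new vertex $(v,F')$ of degree at least $d$ in $\Sub$. It thus contributes at most $1/d$ to the efficiency bound in $\F^G$. As $G$ is $g$-joined, at most $g-1$ edges lie outside $N[U_d]$, and each contributes at most $1$. The sum is at most $|\Sub|/d+g-1\le\rho(\F)+2g-2$, and rounding up adds less than $1$.
\end{proof}

The lemma remains true if edge deletions are interleaved with Weihe's rules. Edge domination is itself an edge deletion. A dominated vertex stays dominated when edges are deleted, so removing it changes neither the highest degree in an edge nor which edges intersect.

\subsection{Gaps.}

For $q<M$, let $\C(M,q)$ be the instance with $M$ edges that has, for every $q$ of these edges, a vertex lying in exactly those. The disjoint union of $\C(k,1)$ and $\C(k^2,k)$ has $\md^*=k+1$, while packing the first part gives $\sop\ge2k$. So the factor $2$ in Lemma~\ref{lem:relations} cannot be improved. The gaps on both sides of the efficiency bound are as large as Theorem~\ref{thm:algo} permits. As in the constructions for the Hall ratio~\cite{DOW,Steiner}, we combine levels at many different scales.

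\begin{theorem}
\label{thm:gap}
There is a function $f(n)=\ln\ln n-O(\ln\ln\ln n)$ such that each of the following holds on arbitrarily large instances:
\[
\text{(1)}\quad\eff\ge f(n)\cdot\sop^*,
\qquad\qquad
\text{(2)}\quad\lp\ge f(n)\cdot\max\{\eff^*,\sop^*\}.
\]
\end{theorem}

\begin{proof}
Let $Q$ be large, $K=\lceil\ln Q\rceil$, and $M=Q^2$. Let $\F$ be the disjoint union of the \emph{levels} $\C(M,q)$ for $K\le q\le Q$. Consider a subinstance of maximum degree $d$. It has at most $dM$ edges in the levels $q\le d$. In a level $q>d$, any $d+1$ edges share a vertex, so it has at most $d$ edges there. Thus $\rho(\F)\le M+Q$.

For (1), note that a packing has at most one edge per level. Lemma~\ref{lem:relations} gives $\sop^*(\F)\le M+2Q$, whereas $\eff(\F)\ge\sum_{q=K}^{Q}M/q\ge M\ln(Q/K)$.

For (2), link $\F$ with the complete graph $G$, which is $1$-joined. By Lemma~\ref{lem:link}, all optimized bounds of $\F^G$ are at most $M+Q+4$. Give weight $(1-1/K)/q$ to each edge of level $q$. A vertex $(v,F')$ receives $1-1/K$ from $\F(v)$ and at most $1/K$ from $F'$. This is a fractional packing, so $\lp(\F^G)\ge(1-1/K)M\ln(Q/K)$.

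Both quotients are at least $\ln Q-O(\ln\ln Q)$. Both instances have between $\binom{M}{Q}\ge Q^Q$ and $Q^2M^{Q+1}$ vertices. Hence $\ln\ln n=\ln Q+\ln\ln Q+O(1)$.
\end{proof}

\section{Hardness of Approximation}
\label{sec:hard}

We replace the levels of Section~\ref{sec:gaps} by levels built from a \textsc{3Sat} formula. If the formula is unsatisfiable, level $q$ behaves like $\C(M,qD)$ in that every large subinstance has degree $qD$. If it is satisfiable, level $q$ contains $M/q$ edges of maximum degree about $D$. As $D$ is the same for all levels, these subinstances can be used together, which gains a harmonic sum. Level $q$ has size roughly exponential in $qD$. We can thus afford almost logarithmically many levels, provided that $D$ is small.

Throughout this section, $\eps\in(0,1/10)$ is a fixed rational and $N$ is the size of the formula. The integer $L$ is either a constant or $\lceil\log_2N\rceil$. In both cases we assume it to be sufficiently large in terms of $\eps$, and $o(1)$ refers to $L\to\infty$. We set
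\[
s=2^{\lceil L^{\eps}\rceil},\qquad D=\lceil L^{2\eps}\rceil,\qquad Q=\lfloor L^{1-4\eps}\rfloor,
\]
so that $QD\le2L^{1-2\eps}$.

\subsection{Label Cover.}

A \emph{label cover instance} consists of a bipartite multigraph with node sets $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_e\colon\Sigma_A\to\Sigma_B$ for each graph edge $e=(a,b)$. We call the graph edges \emph{constraints}. A labeling $\sigma$ \emph{satisfies} $e$ if $\pi_e(\sigma(a))=\sigma(b)$. The \emph{value} is the largest fraction of constraints satisfied by one labeling. The instance is \emph{biregular} if nodes on the same side have the same degree. A reduction from \textsc{3Sat} has \emph{soundness} $\eta$ if it maps satisfiable formulas to value $1$ and unsatisfiable ones to value at most $\eta$. We use two known results.

\begin{description}
\item[Two-query PCP] (Moshkovitz and Raz~\cite{MR}; see \cite[Theorem~2.8]{Sandeep} for the degrees.) There is a constant $c$ such that, for every $\eta\in(0,1/2)$, possibly depending on $N$, \textsc{3Sat} reduces with soundness $\eta$ to biregular label cover with degrees at most $\eta^{-c}$ and alphabet sizes at most $2^{\eta^{-c}}$. The time is polynomial in $N$ and $2^{\eta^{-c}}$.

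\item[Parallel repetition] (Dinur and Steurer~\cite[Corollary~1.3]{DS}.) The $k$-fold product of an instance has $k$-tuples as nodes, labels, and constraints. If the instance has value at most $\eta$, then the product has value at most $(4\eta)^{k/4}$.
\end{description}

\begin{lemma}
\label{lem:lc}
\textsc{3Sat} reduces in polynomial time and with soundness $L^{-5}$ to biregular label cover with degrees and alphabet sizes at most $s$.
\end{lemma}

\begin{proof}
Use $\eta=L^{-\eps/(2c)}$ and take the $k$-fold product for the constant $k=\lceil48c/\eps\rceil$. The product preserves biregularity and value $1$. Its degrees and alphabet sizes are at most $2^{kL^{\eps/2}}\le s$, and the soundness is at most $4^{k/4}L^{-6}\le L^{-5}$.
\end{proof}

\subsection{A Single Level.}

With the roles of vertices and edges exchanged, the next lemma is a hardness result for balanced hypergraph coloring. Results of this type are due to Guruswami and Lee~\cite{GL} for constant parameters and to Sandeep~\cite{Sandeep} for growing ones. We prove a version with the parameters needed here. Decoding labels from squared correlations is standard; see H\aa stad~\cite{Hastad}.

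Take the instance from Lemma~\ref{lem:lc} and fix $q\in\{1,\dots,Q\}$. Choose a prime $p$ with $s\le p\le2s$ and view $\Sigma_B$ as a subset of $\mathbb{Z}_p=\{0,\dots,p-1\}$. Let $\mathcal{H}$ be the set of all $p^2$ affine maps $h\colon\mathbb{Z}_p\to\mathbb{Z}_p$. For uniform $h\in\mathcal{H}$, the values $h(z)$ are uniform and pairwise independent. The \emph{color} of $h$ under the label $z\in\Sigma_B$ is $\chi(h,z)=h(z)\bmod q$.

The level $\F_q$ has one edge for each pair $(b,h)\in B\times\mathcal{H}$. The number of edges is $M=|B|p^2$, which does not depend on $q$. To define the vertices, let $t=qD$. For $a\in A$, consider a sequence $(e_1,h_1),\dots,(e_t,h_t)$, where each $e_i=(a,b_i)$ is a constraint at $a$ and $h_i\in\mathcal{H}$. We call it \emph{balanced} if
\begin{enumerate}
\item the pairs $(b_i,h_i)$ are distinct, and
\item for every $x\in\Sigma_A$, each color occurs at most $(1+\eps)D$ times among the $t$ colors $\chi(h_i,\pi_{e_i}(x))$.
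\end{enumerate}
Every balanced sequence is a vertex, lying in the $t$ edges $(b_i,h_i)$. In addition, every edge gets a private vertex, so that the edges are distinct and non-empty.

There are at most $(sp^2)^t=2^{O(L^{1-\eps})}$ sequences at each $a$, and each $b$ has at most $s$ neighbors. Hence all edges have size at most $2^L$, and $\F_q$ can be built in time polynomial in $N$ by testing all sequences.

\begin{lemma}
\label{lem:level}
If the formula is satisfiable, then $\F_q$ has a subinstance with at least $M/q$ edges and maximum degree at most $(1+\eps)D$. Otherwise, every subinstance of $\F_q$ with at least $M/L$ edges has maximum degree $qD$.
\end{lemma}

\begin{proof}
Assume that $\sigma$ satisfies all constraints. Give the edge $(b,h)$ the color $\chi(h,\sigma(b))$. The edges containing a balanced sequence at $a$ get the colors $\chi(h_i,\pi_{e_i}(\sigma(a)))$, so at most $(1+\eps)D$ of them have the same color. The largest color class is the desired subinstance.

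Now assume that the value is at most $L^{-5}$, and let $\Sub\subseteq B\times\mathcal{H}$ have size at least $M/L$. We find a node $a$ around which $\Sub$ is colored almost evenly under every label, and then sample a balanced sequence there.

\emph{Measuring the bias.} Let $f_b\colon\mathcal{H}\to\{0,1\}$ indicate whether $(b,h)\in\Sub$, and let $\delta_b=\E_h[f_b(h)]$. Let $\mu_j\le1/q+1/p$ be the fraction of $\mathbb{Z}_p$ that is congruent to $j$ modulo $q$. For a label $z$ and a color $j$, define
\[
u_{z,j}(h)=\mathbf{1}[\chi(h,z)=j]-\mu_j
\quad\text{and}\quad
\varphi_b(z,j)=\E_h[f_b(h)\,u_{z,j}(h)].
\]
For fixed $j$, the functions $u_{z,j}$ are orthogonal by pairwise independence, and $\E_h[u_{z,j}^2]\le\mu_j$. Bessel's inequality gives $\sum_z\varphi_b(z,j)^2\le\mu_j$. Thus the numbers $\psi_b(z)=\sum_j\varphi_b(z,j)^2$ satisfy $\sum_z\psi_b(z)\le1$.

\emph{Choosing the node.} For $a\in A$, let $e=(a,b)$ be a uniform constraint at $a$ and set
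\[
\delta_a=\E_e[\delta_b]
\quad\text{and}\quad
\psi_a=\max_{x\in\Sigma_A}\E_e[\psi_b(\pi_e(x))].
\]
By biregularity, a uniform $a$ has $\E_a[\delta_a]=|\Sub|/M\ge1/L$. Label every $a$ with an $x$ attaining $\psi_a$. Label every $b$ at random such that each $z$ has probability at least $\psi_b(z)$. In expectation, this satisfies at least a fraction $\E_a[\psi_a]$ of the constraints, so $\E_a[\psi_a]\le L^{-5}$. It follows that some $a$ has $\delta_a-L^4\psi_a/2\ge1/(2L)$. We fix this node. As $\delta_a\le1$, it satisfies
\[
\delta_a\ge\frac1{2L}\quad\text{and}\quad\psi_a\le\frac{2}{L^4}.
\]

\emph{Sampling the sequence.} Draw $(e,h)$ uniformly from all pairs in which $e=(a,b)$ is a constraint at $a$ and $(b,h)\in\Sub$. For every label $x$ and color $j$, the Cauchy--Schwarz inequality yields
\begin{align*}
\Pr[\chi(h,\pi_e(x))=j]
&=\mu_j+\frac{\E_e[\varphi_b(\pi_e(x),j)]}{\delta_a}
\le\frac1q+\frac1p+\frac{\sqrt{\psi_a}}{\delta_a}\\
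&\le\frac1q+\frac3L\le\frac{1+\eps/2}{q},
\end{align*}
where $\E_e$ still refers to a uniform constraint at $a$ and the last step uses $q\le L^{1-4\eps}$.

Make $t=qD$ independent draws. For fixed $x$ and $j$, the expected number of draws with color $j$ is at most $(1+\eps/2)D$. By a Chernoff bound, this number exceeds $(1+\eps)D$ with probability at most $\exp(-\eps^2D/10)$. The second condition of balance thus fails with probability at most $sq\exp(-\eps^2D/10)=o(1)$. A single draw yields a given edge $(b,h)$ with probability at most $1/(\delta_ap^2)\le2L/p^2$. The first condition thus fails with probability at most $2Lt^2/p^2=o(1)$. Hence some balanced sequence has all its $qD$ edges in $\Sub$.
\end{proof}

\subsection{Combining the Levels.}

To keep the edges small, we link the levels with a sparse graph. There is a constant $\lambda<1$ such that, for every large $m$, one can construct in polynomial time a constant-degree regular graph on $m$ nodes whose non-trivial normalized eigenvalues are at most $\lambda$ in absolute value~\cite{Alon}. Take its $k$th power for the least $k$ with $\lambda^k<1/L$. This graph has degree $L^{O(1)}$, and it is $\lceil m/L\rceil$-joined by the expander mixing lemma~\cite{HLW}.

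\begin{theorem}
\label{thm:hard}
Let $b^*$ be any of $\md^*$, $\sd^*$, $\eff^*$, and $\sop^*$, and let $\gamma>0$. It is NP-hard to approximate $b^*$
\begin{enumerate}
\item within $(1-\gamma)\ln\ln n$;
\item within $(1-\gamma)\ln\ln r$ on instances with edge sizes at most $r$, for every sufficiently large constant $r$;
\item within $(1-\gamma)\ln\Delta$ on instances with degrees at most $\Delta$, for every sufficiently large constant $\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\eps<\gamma/7$. Let $\F$ be the disjoint union of $\F_1,\dots,\F_Q$, which has $m=QM$ edges. Let $G$ be the graph above, and output $\F^G$. This takes polynomial time. The output has maximum degree at most $QD+1\le L$, and its edges have size at most $2^L\cdot L^{O(1)}\le4^L$.

If the formula is satisfiable, take the union of the subinstances from Lemma~\ref{lem:level}. It has at least $MH_Q\ge M\ln Q$ edges. The levels share no vertices, so its maximum degree in $\F$ is at most $(1+\eps)D$. By Lemma~\ref{lem:link},
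\[
b^*(\F^G)\ge\frac{M\ln Q}{(1+\eps)D+1}.
\]

If the formula is unsatisfiable, consider a subinstance of $\F$ with maximum degree $d\ge1$. At most $d/D$ levels have $qD\le d$, and each contributes at most $M$ edges. By Lemma~\ref{lem:level}, every other level contributes fewer than $M/L$ edges. Dividing by $d$ shows $\rho(\F)\le M/D+QM/L$. Lemma~\ref{lem:link} with $g=\lceil QM/L\rceil$ gives
\[
b^*(\F^G)\le\frac MD+\frac{5QM}{L}+4=(1+o(1))\frac MD,
\]
where we use $QD=o(L)$ and $M\ge s^2$.

The two cases differ by a factor of at least
\[
(1-o(1))\frac{1-4\eps}{1+\eps}\ln L\ge(1-6\eps)\ln L.
\]
For the first claim, let $L=\lceil\log_2N\rceil$. Then $n=N^{O(1)}$ and thus $\ln L\ge\ln\ln n-O(1)$. For the second, let $L=\lfloor\log_4r\rfloor$, so that $\ln L\ge\ln\ln r-O(1)$. For the third, let $L=\Delta$. In each case, the factor exceeds the one in the claim.
\end{proof}

All three factors match Theorem~\ref{thm:algo}, including the leading constant.

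\section{Conclusion}

We determined how much the degree bounds for hitting set gain from ignoring edges. On the best subinstance, the max-degree bound equals the best sum-degree bound and is at least half the best sum-over-packing bound. All four bounds come within $\ln\ln n+O(1)$ of the LP bound. Up to lower-order terms, this factor is both their worst-case gap and, unless $\mathrm{P}=\mathrm{NP}$, the best approximation ratio for choosing the subinstance.

Our results concern the worst case, and our algorithm solves the LP, which a solver like that of~\cite{BFSW} is designed to avoid. However, a subinstance chosen once remains valid throughout the subtree below the current search node, where its degree bounds take only linear time to evaluate. It would be interesting to test whether an occasional selection step reduces the search space in practice. On the theoretical side, the second-order terms of the gap and of the threshold remain open.

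\end{document}
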